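# When Is a Game Equivalent to an Optimization Problem? Densely Coupled Games and Energy Sharing Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria of energy sharing markets are often computed by letting each prosumer modify its own cost and then solving one optimization problem. Wang et al. asked when such a transformation exists. We give necessary and sufficient conditions, requiring the transformation to work for all strictly convex private costs and compact convex private constraints, and imposing no regularity on it.

We first consider smooth convex games with invertible cross derivatives and unique equilibria. If strategies have a common dimension of at least two, an equivalent problem exists exactly for weighted potential games. For scalar strategies the class is larger, and we give derivative tests for games of four or more players that are aggregative or nowhere aggregative. With five or more players and a generic rank condition, the latter test reduces to symmetrizability of the Jacobian by positive weights at each point separately.

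We then classify uniform-price markets with at least six prosumers, none pivotal, and analytic one-parameter bid curves whose range of quantities does not depend on the price. Near a state where marginal payments increase with the price, an equivalent problem exists for exactly three families: intercept, proportional and slope bids. If private costs couple several periods, only affine intercept bids and exponential bids remain.

## I. Introduction

In an energy sharing market, the clearing price makes each prosumer's payment depend on every bid. Direct equilibrium seeking therefore needs dense communication, or local estimates of the whole bid profile. For the affine bids introduced in [2], Wang et al. [1] avoid both. They show that the generalized Nash equilibrium (GNE) minimizes a sum of privately modified costs, which neighbors can minimize together. They close by asking under what conditions a more general game can be transformed in this way.

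Related work falls into two groups. The first constructs the transformation for particular mechanisms. These include Kelly's proportional bids [3] (see [4], which builds on an observation of Hajek and Gopalakrishnan), the related supply functions of [5]–[7], and slope bids [8]. Johari and Tsitsiklis [5], [9] also characterize mechanisms, by worst-case efficiency within classes defined by convexity axioms. These works do not determine which other bids have an equivalent problem.

The second group concerns potentials. Exact and weighted potential games have derivative tests [10], [11]. For best-response potentials [12], aggregative structure gives sufficient conditions [13], [14]. Ewerhart [15] shows that an ordinal potential forces sign and cycle conditions on the cross derivatives at an equilibrium. Duong et al. [16] study pseudo-gradients that are nonlinear functions of a gradient, and they connect potentials with symmetrizable Jacobians. Converse theorems are known for congestion games [17], cost sharing [18] and pricing games with transformed potentials [19].

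A potential in these senses must reproduce payoff comparisons or best responses. An equivalent problem need only have the right minimizer, and each player may modify its cost arbitrarily. Hence failing a potential test does not rule out the transformation. To our knowledge, no necessary condition was known at this level of generality. Our contributions are the following.

- For smooth convex games with invertible cross derivatives and unique equilibria, we characterize the transformation for vector strategies (Theorem 4). We do the same for scalar games of at least four players that are aggregative or nowhere aggregative (Theorem 6).
- For nowhere aggregative games of at least five players that satisfy a generic rank condition, the pointwise sign and cycle conditions are already sufficient (Theorem 7). All integrability conditions follow from them automatically.
- For the analytic markets of Assumption 3 with at least six prosumers, we list all bid curves that have an equivalent problem near a regular state, for one period (Theorem 11) and for several (Theorem 12). The one-period curves have the form found in Gorman's aggregation theory [20].

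Section II fixes notation and Section III states the models. Section IV derives necessary conditions. Sections V and VI treat general games and markets. Section VII gives examples and Section VIII concludes.

## II. Preliminaries

A *box* is a product of open intervals, and *smooth* means $C^\infty$. The exterior derivative is $\mathrm d$, and $Yf$ is the derivative of a function or distribution $f$ along a vector field $Y$.

We use three standard facts. A real function on a box that is nondecreasing in each coordinate is locally bounded and Lebesgue measurable [21]. A nonnegative distribution is a measure. If a measure $\rho\ge0$ has full support and $f\rho=0$ with $f$ continuous, then $f=0$.

**Lemma 1.** Let $f$ be smooth on a box $U\subset\mathbb R^k$, with nowhere vanishing partial derivatives. Then $f$ is the first component of a diffeomorphism $U\to f(U)\times\mathbb R^{k-1}$. In particular, its level sets are connected.

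*Proof.* Reparameterize each axis so that $U=\mathbb R^k$ and all partial derivatives are positive. Every line parallel to $(1,\dots,1)$ has points below and above any given point, so $f$ maps it diffeomorphically onto $f(U)$. Take $x\mapsto(f(x),x_2-x_1,\dots,x_k-x_1)$. ∎

The *pentad* of a $5\times5$ matrix $B$, classical in factor analysis [22], is

$$\sum_{\pi\in \mathfrak S_5}\operatorname{sgn}(\pi)\,B_{\pi_1\pi_2}B_{\pi_2\pi_3}B_{\pi_3\pi_4}B_{\pi_4\pi_5}B_{\pi_5\pi_1}.$$

An $n\times n$ matrix $B$ with $n\ge5$ is *nondegenerate* if:

- its off-diagonal entries are nonzero;
- every block $[B_{ij}]_{i\in\mathcal A,\,j\notin\mathcal A}$ with $2\le|\mathcal A|\le n-2$ has rank at least two;
- some principal $5\times5$ submatrix has a nonzero pentad.

This property is unchanged by positive row scaling. It holds for all symmetric matrices outside a proper algebraic subset.

## III. Games and Equivalent Problems

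There are $n\ge2$ players. The private *type* of player $i$ is a pair $(h_i,\Omega_i)$. The cost $h_i:\mathbb R^T\to\mathbb R$ is strictly convex and $C^1$, and the set $\Omega_i\subset\mathbb R^T$ is nonempty, compact and convex.

### A. Games with private costs

Let $X=\prod_iX_i$ be a box with $X_i\subset\mathbb R^T$. Player $i$ minimizes $h_i(x_i)+g_i(x)$ over $\Omega_i\subset X_i$. The public function $g_i$ is smooth on $X$ and convex in $x_i$. Write

$$F_i=\nabla_{x_i}g_i,\qquad M_{ij}=\partial F_i/\partial x_j .$$

**Assumption 1.** $M_{ij}(x)$ is invertible for all $i\ne j$ and $x\in X$.

**Assumption 2.** Every profile of types has at most one Nash equilibrium.

Assumption 1 expresses the dense coupling that motivates [1]. Assumption 2 holds, for example, if $F$ is monotone.

### B. Uniform-price markets

In each of $T$ periods, prosumer $i$ chooses a number $b_i$ from an open interval. This announces a demand curve $q_i=D_i(\mu,b_i)$, for prices $\mu$ in an open interval $P$. The price solves $\sum_iq_i=C$, with $C=0$ for pure sharing. Every period uses the same $D_i$ and $C$.

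Prosumer $i$ minimizes $h_i(q_i)+\langle\mu,q_i\rangle$, where $q_i$ and $\mu$ now collect all periods. It chooses among the bids for which the market clears and $q_i\in\Omega_i$. This is a generalized Nash game. For $T\ge2$, the types can describe storage or ramping limits. The market of [1] has $T=1$ and $D_i=b_i+a_i\mu$.

**Assumption 3.** Each $D_i$ is real analytic with $\partial_\mu D_i<0$. For each $\mu$, the map $D_i(\mu,\cdot)$ is a diffeomorphism onto an open interval $Q_i$ that does not depend on $\mu$. Moreover, $C\in\sum_jQ_j$, and no prosumer is pivotal: $C\in\sum_{j\ne i}Q_j$ for all $i$.

In one period, clearing bid profiles correspond bijectively to *states* $(\mu,q)\in P\times\prod_iQ_i$ with $\sum_iq_i=C$. Let $I_i$ be the open interval of values of $q_i$ that occur. Let $s_i(\mu,q_i)=-\partial_\mu D_i>0$, evaluated on the curve through $(\mu,q_i)$. Put $S=\sum_js_j$ and $S_{-i}=S-s_i$.

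Given the other bids, prosumer $i$ selects a point on the curve $q_i=C-\sum_{j\ne i}D_j(\mu,b_j)$, whose slope is $S_{-i}$. Its payment is therefore a smooth function of $q_i$ on an open interval, with derivative

$$m_i=\mu+q_i/S_{-i}.\tag{1}$$

With partial derivatives taken in the variables $(\mu,q)$, define

$$e_i=\partial_\mu m_i,\qquad \sigma_i=\partial_{q_i}s_i,\qquad \kappa_i=\frac{q_i}{e_iS_{-i}^2}.$$

A state is *regular* if $e_i>0$ for every $i$ and every period. We use $\kappa_i$ only at such states. When $C=0$, all states near zero trade are regular.

### C. Equivalent problems

A *window* is a box $J=\prod_iJ_i$ of outcomes. For a market, the outcome is $x=q$, and a window also specifies a box $P_0\subset P^T$ of prices.

**Definition 1.** An *equivalent problem* on a window consists of a function $\Phi:J\to\mathbb R$ and, for each $i$, a rule that assigns a function $\hat h_i:\Omega_i\to\mathbb R$ to each type with $\Omega_i\subset J_i$. For every profile of such types, each equilibrium outcome must be the unique solution of

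$$\min_{x\in\prod_i\Omega_i}\ \Phi(x)+\sum_i\hat h_i(x_i).\tag{2}$$

For a market, (2) also carries the balance constraints, and only equilibria with prices in $P_0$ are considered. A game of Section III-A is *transformable* if it has an equivalent problem on every box with compact closure in $X$.

**Remark 1.** Neither $\Phi$ nor the rules need be convex, continuous or measurable. What is required is that $\Phi$ use no private data and that $\hat h_i$ use only the data of player $i$. Auxiliary variables confined to one term of (2) can be minimized out. Formulations that share extra variables between terms, such as copies of the whole profile, are outside the definition. Every transformable game satisfies Assumption 2.

## IV. Necessary Conditions

The first step is a revealed preference argument of the kind used in mechanism design [23].

**Lemma 2.** Suppose a game of Section III-A has an equivalent problem on a box $U$, and let $K>0$. For all $i$, all $y\ne y'$ in $U_i$ and all $z,z'\in U_{-i}$,

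$$\begin{aligned}&\langle y'-y,\,F_i(y,z)-F_i(y',z')\rangle\ge K\|y'-y\|^2\\&\qquad\Longrightarrow\quad\Phi(y',z)-\Phi(y,z)>\Phi(y',z')-\Phi(y,z').\end{aligned}\tag{3}$$

*Proof.* Give player $i$ the segment $\Omega_i=[y,y']$ and the cost

$$h_i(x_i)=\tfrac K2\|x_i-y\|^2-\langle F_i(y,z),x_i\rangle.$$

If singleton constraints hold the other players at $z$, then $(y,z)$ is an equilibrium. If they are held at $z'$, the premise of (3) is the optimality condition that makes $(y',z')$ an equilibrium. Uniqueness in (2) gives

$$\Phi(y',z)-\Phi(y,z)>\hat h_i(y)-\hat h_i(y')>\Phi(y',z')-\Phi(y,z').\qquad∎$$

Property (3) forces enough regularity to differentiate $\Phi$. The next lemma is proved in Appendix A. It does not require $F_i$ to be a gradient.

**Lemma 3.** Let $F$ be a smooth map on a box $U$ with at least two blocks of variables, and let all $M_{ij}$ with $i\ne j$ be invertible. Suppose some function $\Phi$ satisfies (3) for some $K>0$. Then there are smooth positive functions $w_i$, with $w_1=1$, such that

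$$w_iM_{ij}=w_jM_{ji}^\top\qquad(i\ne j).\tag{4}$$

Moreover, near each point there are a locally integrable function $\Phi_0$ and a measure $\rho\ge0$ of full support such that, in distributions,

$$\partial^2\Phi_0/\partial x_i\partial x_j=w_i\rho\, M_{ij}\qquad(i\ne j),\tag{5}$$

$$Y(w_i\rho)=0.\tag{6}$$

In (6), $Y$ is any smooth vector field with $Yx_i=0$ and $Y\langle v,F_i\rangle=0$ for some fixed $v\ne0$.

## V. Characterization of Transformable Games

### A. Vector strategies

**Theorem 4.** Let $T\ge2$ and let Assumptions 1 and 2 hold. The game is transformable if and only if it is a weighted potential game, that is, $w_iF_i=\nabla_{x_i}\Phi$ for some constants $w_i>0$ and some smooth $\Phi$.

*Proof.* For a weighted potential game, take $\hat h_i=w_ih_i$. Problem (2) has a minimizer, and every minimizer satisfies the optimality conditions of all players. By Assumption 2, it is the unique equilibrium.

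Conversely, apply Lemmas 2 and 3, and put $\rho_i=w_i\rho$ and $z=x_{-i}$. The covectors $\mathrm d_zF_{i1},\dots,\mathrm d_zF_{iT}$ are independent. The kernels of the first two therefore span all $z$-directions, and (6) shows that $\rho_i$ does not depend on $z$.

Let $\partial_k$ denote differentiation in the $k$-th coordinate of $x_i$. By (5), $\mathrm d_z\partial_k\Phi_0=\rho_i\,\mathrm d_zF_{ik}$. Since $\partial_lF_{ik}=\partial_kF_{il}$, differentiating again gives

$$(\partial_l\rho_i)\,\mathrm d_zF_{ik}=(\partial_k\rho_i)\,\mathrm d_zF_{il}.$$

For $k\ne l$, both coefficients must vanish. Thus $\rho_i$ is locally constant, and $w_i=\rho_i/\rho_1$ is constant. By (4), the map $(w_iF_i)_i$ has a symmetric Jacobian, so it is a gradient. ∎

### B. Scalar strategies

Let $T=1$. Positive weights satisfying (4) exist exactly when, for all distinct $i,j,k$,

$$M_{ij}M_{ji}>0,\qquad M_{ij}M_{jk}M_{ki}=M_{ji}M_{kj}M_{ik}.\tag{7}$$

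They are then $w_1=1$ and $w_i=M_{1i}/M_{i1}$. Define the planes of covectors

$$\Pi_i=\operatorname{span}(\mathrm dx_i,\mathrm dF_i).$$

**Lemma 5.** Let $T=1$, and let Assumptions 1 and 2 and (7) hold. If a smooth function $\lambda$ on $X$ satisfies $\mathrm d\log w_i-\mathrm d\lambda\in\Pi_i$ for all $i$, then the game is transformable.

*Proof.* The differential of $w_ie^{-\lambda}$ lies in $\Pi_i$. By Lemma 1 applied to $F_i(x_i,\cdot)$, the submersion $(x_i,F_i)$ has connected fibers. Hence $w_ie^{-\lambda}=W_i(x_i,F_i)$ for a smooth positive function $W_i$ on its image. Fix $x^0\in X$ and set

$$\psi_i(y,m)=\int_{F_i(y,x^0_{-i})}^mW_i(y,t)\,\mathrm dt .$$

For $j\ne i$, the derivative of $\psi_i(x_i,F_i(x))$ in $x_j$ is $e^{-\lambda}w_iM_{ij}$, which is symmetric in $i$ and $j$. So there is a smooth $\Phi$ with

$$\partial_i\Phi(x)=\psi_i(x_i,F_i(x)).\tag{8}$$

Fix a box $J$ with compact closure in $X$. Restrict $\psi_i(y,\cdot)$ to the compact interval $F_i(y,\bar J_{-i})$ and extend it to $\mathbb R$ with slope one. The result is jointly continuous and strictly increasing in $m$. Define $\hat h_i$ by $\hat h_i'(y)=-\psi_i(y,-h_i'(y))$.

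By (8), the $i$-th partial derivative of the objective in (2) has the sign of $F_i+h_i'$. Every minimizer is therefore an equilibrium. A minimizer exists by compactness, and Assumption 2 finishes the proof. ∎

Call the game *aggregative* if $F_i=\phi_i(x_i,\xi(x))$ for smooth scalar functions $\phi_i$ and $\xi$. Under Assumption 1, $\mathrm d\xi$ is then a nonzero element of every $\Pi_i$. Call the game *nowhere aggregative* if $\bigcap_i\Pi_i=0$ at every point.

**Theorem 6.** Let $T=1$ and $n\ge4$, and let Assumptions 1 and 2 hold.

1) A nowhere aggregative game is transformable if and only if (7) holds, the linear system

$$\theta-\mathrm d\log w_i\in\Pi_i\qquad(i=1,\dots,n)\tag{9}$$

has a solution $\theta$ at every point, and $\mathrm d\theta=0$. The solution is necessarily unique and smooth.

2) An aggregative game is transformable if and only if, for all $i\ne j$, we have $M_{ij}M_{ji}>0$ and

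$$\mathrm d(\partial_i\xi/\partial_j\xi)\in\operatorname{span}(\mathrm dx_i,\mathrm dx_j,\mathrm d\xi).\tag{10}$$

*Proof.* Condition (7) is necessary by Lemmas 2 and 3.

1) The bundle map $\theta\mapsto(\theta\bmod\Pi_i)_i$ is injective, which gives uniqueness and smoothness. If $\mathrm d\theta=0$, write $\theta=\mathrm d\lambda$ and apply Lemma 5.

Conversely, the annihilators $\Pi_i^\perp$ span the tangent space. So there is a smooth linear splitting $Y=\sum_iY_i$ with $Y_i\in\Pi_i^\perp$. Put $\theta(Y)=\sum_iY_i\log w_i$. By (6), $\mathrm d\rho=-\rho\theta$. Comparing this with (6) for $Y\in\Pi_i^\perp$ gives (9), because $\rho$ has full support. Also $0=\mathrm d(\rho\theta)=\rho\,\mathrm d\theta$, so $\mathrm d\theta=0$.

2) Here $\Pi_i=\operatorname{span}(\mathrm dx_i,\mathrm d\xi)$, no $\partial_j\xi$ vanishes, and the cycle identity in (7) is automatic. Since

$$\frac{w_i}{w_j}=\frac{\partial_\xi\phi_j}{\partial_\xi\phi_i}\cdot\frac{\partial_i\xi}{\partial_j\xi},$$

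condition (10) says that $\mathrm d\log(w_i/w_j)\in\Pi_i+\Pi_j$. It is necessary: if $Y$ annihilates both planes, then (6) for $i$ and $j$ gives $Y(w_i/w_j)=0$.

For sufficiency, work modulo $\mathrm d\xi$. Any three of the $\mathrm dx_i$ remain independent, since $n\ge4$. Write $\mathrm d\log(w_i/w_j)\equiv a_{ij}\mathrm dx_i-a_{ji}\mathrm dx_j$. Summing around a triangle gives $a_{ij}=a_{ik}=:a_i$. Thus $\theta\equiv\mathrm d\log w_i-a_i\mathrm dx_i$ does not depend on $i$.

On each level set of $\xi$ we get $\mathrm d\theta\wedge\mathrm dx_i=0$ for all $i$. The level sets have dimension at least three, so $\theta$ is closed on them. Use Lemma 1 and integrate $\theta$ along rays in the factor $\mathbb R^{n-1}$. This gives a smooth $\lambda$ with $\mathrm d\lambda\equiv\theta$, and Lemma 5 applies. ∎

**Remark 2.** One of the two cases applies near every point of an open dense set. Indeed, on an open set where $\bigcap_i\Pi_i\ne0$, this intersection is locally spanned by a smooth form $\nu$, and $\Pi_i=\operatorname{span}(\mathrm dx_i,\nu)$. Since $\mathrm dF_i$ is closed, $\mathrm d\nu\wedge\nu\wedge\mathrm dx_i=0$ for all $i$. For $n\ge4$ this gives $\mathrm d\nu\wedge\nu=0$, and the Frobenius theorem supplies a local aggregator.

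### C. A pointwise test

Condition (7) concerns each point separately, while (9) and $\mathrm d\theta=0$ restrict how the weights vary. Under a rank condition, these restrictions hold automatically.

**Theorem 7.** Let $T=1$ and $n\ge5$, and let Assumptions 1 and 2 hold. Suppose the game is nowhere aggregative and $M(x)$ is nondegenerate on a dense subset of $X$. Then the game is transformable if and only if (7) holds at every point.

The proof rests on the following lemma, proved in Appendix B.

**Lemma 8.** Let $B$ be symmetric and nondegenerate, and let $V$ have the basis $\mathbf e_1,\dots,\mathbf e_n$. Put $B_i=\sum_{j\ne i}B_{ij}\mathbf e_j$, $\Pi_i=\operatorname{span}(\mathbf e_i,B_i)$ and $\omega_i=\mathbf e_i\wedge B_i$.

1) If $\eta\in\Lambda^2V$ and $\eta\wedge\omega_i=0$ for all $i$, then $\eta=0$.

2) If $\theta_i\in V$ and $\sum_i\theta_i\wedge\omega_i=0$, then some $\theta\in V$ satisfies $\theta-\theta_i\in\Pi_i$ for all $i$.

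*Proof of Theorem 7.* Only sufficiency remains. By (7), the matrix $B_{ij}=w_iM_{ij}$ is symmetric, so the forms $\omega_i=w_i\,\mathrm dx_i\wedge\mathrm dF_i$ sum to zero. Differentiating this identity gives

$$\sum_i\mathrm d\log w_i\wedge\omega_i=0 .$$

By Lemma 8(2), system (9) is solvable on a dense set. The image of the injective bundle map in the proof of Theorem 6 is closed, so (9) has a smooth solution everywhere.

Now differentiate $(\theta-\mathrm d\log w_i)\wedge\mathrm dx_i\wedge\mathrm dF_i=0$. This gives $\mathrm d\theta\wedge\omega_i=0$ for all $i$. By Lemma 8(1) and continuity, $\mathrm d\theta=0$. Theorem 6 applies. ∎

**Remark 3.** The argument resembles Schur's lemma in Riemannian geometry. The resulting identity $\sum_iW_i(x_i,F_i)\,\mathrm dx_i\wedge\mathrm dF_i=0$ is a codimension-two version of the abelian relations of web geometry [24]. Representations similar to (8) are taken as a definition in [16].

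## VI. Classification of Energy Sharing Markets

### A. Necessary form of the bids

The balance constraint prevents a single quantity from moving alone. We remove it by letting one prosumer absorb the imbalance.

**Lemma 9.** Let $n\ge4$ and let Assumption 3 hold. If the market has an equivalent problem on a window, then at every regular state of the window:

1) in each period, the $n$ points $(\sigma_i,\kappa_i)$ are collinear;

2) each ratio $e_i/e_j$ is the same in all periods.

*Proof.* Let $(\mu^0,q^0)$ be the state. For bids near it, each payment function is defined on a common neighborhood of $q_i^0$ and has a bounded Hessian there. Take $K$ larger than this bound. First-order conditions are then sufficient for quadratic costs with Hessian $KI$ and constraint sets in that neighborhood.

Give prosumer $n$ a small ball around $q_n^0$ and the cost $\frac K2\|q_n-q_n^0\|^2-\langle m_n^0,q_n\rangle$. Put $x=(q_1,\dots,q_{n-1})$, and let balance determine $q_n(x)$. Since $e_n>0$ in each period, the optimality condition

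$$m_n-m_n^0+K(q_n-q_n^0)=0\tag{11}$$

defines a smooth price $\mu(x)$ near $x^0$. Set $F_i(x)=m_i(\mu(x),q(x))$ for $i<n$. Prosumer $n$ is optimal at every state $(\mu(x),q(x))$. The proof of Lemma 2 therefore gives (3) on a small box, with $\Phi(q(x))+\hat h_n(q_n(x))$ in place of $\Phi$.

The blocks $M_{ij}$ of this $F$ are diagonal. Differentiating (11) in one period gives

$$\frac{\partial\mu}{\partial x_j}=L+\kappa_n(\sigma_j-\sigma_n),\qquad L=\frac{K+1/S_{-n}}{e_n}+\kappa_n\sigma_n .$$

For $i\ne j$, the entry of $M_{ij}(x^0)$ in that period is thus

$$e_i\big[L-(\kappa_i-\kappa_n)(\sigma_j-\sigma_n)\big].\tag{12}$$

For large $K$ these entries are nonzero, so Lemma 3 gives (4). In each period, the numbers (12) then satisfy the cycle identity in (7) for all large $L$. Comparing coefficients of $L^2$ yields

$$\det\begin{pmatrix}1&\kappa_i&\sigma_i\\1&\kappa_j&\sigma_j\\1&\kappa_k&\sigma_k\end{pmatrix}=0\qquad(i,j,k<n).$$

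Any prosumer can take the role of $n$, which proves 1).

By (4), the ratio of corresponding diagonal entries of $M_{ij}$ and $M_{ji}$ does not depend on the period. Letting $K\to\infty$ proves 2). ∎

Consider three families of bids, in which $r>0$ is common to all prosumers:

$$\begin{aligned}
&\text{(I) intercept:}&&q_i=b_i+G_i(\mu),&&b_i\in\mathbb R,\ \ G_i'<0;\\
&\text{(II) proportional:}&&q_i=c_i+b_i\,r(\mu),&&b_i>0,\ \ r'<0;\\
&\text{(III) slope:}&&q_i=c_i-b_i\,r(\mu),&&b_i>0,\ \ r'>0.
\end{aligned}$$

We identify markets that differ only by a relabeling of each prosumer's bid parameter.

**Lemma 10.** Let $n\ge6$ and let Assumption 3 hold. Suppose the points $(\sigma_i,\kappa_i)$ are collinear throughout a nonempty open set of regular one-period states. Then the market belongs to (I), (II) or (III).

*Proof.* *Step 1: all $\sigma_i$ agree on this set.* Suppose that $\sigma_5\ne\sigma_6$ at some state. Fix $\mu$ and $q_7,\dots,q_n$. Moving $q_5$ against $q_6$ changes $S$, so $(q_1,\dots,q_4,S)$ are local coordinates. Restrict them to a box on which $q_1,\dots,q_4$ are distinct and nonzero. By (1),

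$$\frac1{\kappa_i}=R_i(q_i,S)-\partial_\mu S,\qquad R_i(q_i,S):=\frac{(S-s_i)^2}{q_i}+\partial_\mu s_i .$$

For $i<j\le4$, the difference $R_i-R_j$ has degree exactly two in $S$. After shrinking the box, $R_1,\dots,R_4$ are therefore distinct.

The line through the points $(\sigma_i,\kappa_i)$ is then neither vertical nor horizontal. Cross-ratios are invariant under Möbius maps, so

$$[\sigma_1,\sigma_2,\sigma_3,\sigma_4]=[R_1,R_2,R_3,R_4].$$

The left side does not depend on $S$, and the right side is rational in $S$. Letting $S\to\infty$ in this identity of rational functions shows that both sides equal $[1/q_1,1/q_2,1/q_3,1/q_4]$.

Now fix $q_2,q_3,q_4$. Then $\sigma_1$ is a nonconstant Möbius function of $q_1$, and so is $R_1(\cdot,S)$ for each $S$ in an interval. Moreover,

$$R_1(q_1,S)-R_1(q_1,S')=\frac{(S-S')(S+S'-2s_1)}{q_1}.\tag{13}$$

Hence $s_1$ agrees with a rational function of $q_1$. The derivative of a rational function has no simple finite pole, so the Möbius function $\sigma_1$ is affine. Thus $s_1$ is a polynomial of degree exactly two.

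Choose three values of $S$ whose pairwise sums differ from $2s_1(0)$. For each pair, (13) has poles at both $0$ and $\infty$. Each of the three Möbius functions has only one pole on the Riemann sphere. In every pair, one would have its pole at $0$ and the other at $\infty$, which is impossible.

*Step 2: the form of the curves.* We have $\sigma_i=\sigma_j$ on an open set. Moving $q_i$ against a third quantity shows that $\sigma_i$ does not depend on $q_i$ there. By analyticity,

$$s_i(\mu,q_i)=\alpha_i(\mu)+\beta(\mu)q_i\quad\text{on }P\times Q_i,$$

with a common function $\beta$. The bid curves solve the linear equation $\mathrm dq_i/\mathrm d\mu=-s_i$. Labeling them by their value $b$ at a reference price gives $D_i=G_i(\mu)+b\,r(\mu)$, where $r=\exp(-\int\beta)$.

For each $\mu$, this is an increasing affine bijection of $Q_i$, so it fixes every finite endpoint. Two finite endpoints would make $D_i$ independent of $\mu$, which is excluded. Three cases remain.

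- If $Q_i=\mathbb R$, then $s_i>0$ forces $\beta=0$, which gives (I).
- If $Q_i=(c_i,\infty)$, we obtain (II), with $\beta>0$.
- If $Q_i=(-\infty,c_i)$, we obtain (III), with $\beta<0$.

Since $\beta$ is common, all prosumers fall in the same case. ∎

### B. One period

In the three families, (1) becomes

$$m_i=\mu+\frac{q_i}{A_i(\mu)}\ \ \text{in (I)},\qquad m_i=\mu+\frac{q_i}{\beta(\mu)(E_i-q_i)}\ \ \text{in (II), (III)},\tag{14}$$

where $A_i=-\sum_{j\ne i}G_j'$, $\beta=-r'/r$ and $E_i=C-\sum_{j\ne i}c_j$. Since no prosumer is pivotal, $\beta E_i>0$. In all cases, $m_i$ depends only on $(\mu,q_i)$ and is strictly increasing in $q_i\in I_i$.

**Theorem 11.** Let $T=1$ and $n\ge6$. Let Assumption 3 hold, and suppose a regular state exists. The following are equivalent.

1) The market has an equivalent problem on some window containing a regular state.

2) The market belongs to (I), (II) or (III).

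3) Every regular state lies in a window with an equivalent problem in which $\Phi=0$ and all $\hat h_i$ are convex.

If all states are regular, the window in 3) can be taken to be $P\times\prod_iI_i$.

*Proof.* Lemmas 9 and 10 give 1) ⇒ 2), and 3) ⇒ 1) is immediate.

Assume 2). Take any window with $J_i\subset I_i$ and $e_i>0$ on $P_0\times J_i$. Let $\chi:P_0\to(0,1)$ be an increasing homeomorphism. Define

$$\ell_i(y)=\sup\big(\{0\}\cup\{\chi(\mu):\mu\in P_0,\ m_i(\mu,y)+h_i'(y)\le0\}\big).$$

This function is bounded and nonincreasing, so $\hat h_i=-\int\ell_i$ is convex.

Let $(\mu^*,q^*)$ be an equilibrium in the window. For $y\in\Omega_i$ with $y>q_i^*$, optimality and strict monotonicity give $m_i(\mu^*,y)+h_i'(y)>0$. Since $m_i$ is continuous and increasing in $\mu$, it follows that $\ell_i(y)<\chi(\mu^*)$. Likewise, $\ell_i(y)>\chi(\mu^*)$ for $y\in\Omega_i$ with $y<q_i^*$.

Thus $q_i^*$ uniquely minimizes $\hat h_i(y)+\chi(\mu^*)y$ on $\Omega_i$. Summing over $i$ and using balance shows that $q^*$ uniquely solves (2) with $\Phi=0$. ∎

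So, for these markets, any equivalent problem near a regular state can be replaced by a convex separable one with a single balance constraint. This is the structure that [1] uses for communication between neighbors.

### C. Several periods

**Theorem 12.** Let $T\ge2$ and $n\ge6$, and let Assumption 3 hold. The market has an equivalent problem on some window containing a regular state if and only if its bids have one of the forms

$$q_i=b_i+a_i\mu\quad(a_i<0),\qquad\qquad q_i=c_i+b_ie^{-\beta\mu}\quad(\beta b_i>0),$$

where $\beta\ne0$ is a common constant. In these cases, an equivalent problem on $P^T\times\prod_iI_i^T$ is

$$\min_{q_i\in\Omega_i}\ \sum_i\Big(h_i(q_i)+\sum_{t=1}^Tk_i(q_{it})\Big)\quad\text{s.t. }\sum_iq_{it}=C\ \text{ for all }t,\tag{15}$$

where, respectively,

$$k_i(y)=-\frac{y^2}{2\sum_{j\ne i}a_j},\qquad k_i(y)=-\frac{y+E_i\log|E_i-y|}{\beta}.$$

If $P=\mathbb R$, a solution of (15) that has a Lagrange multiplier is a GNE outcome.

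*Proof.* Suppose an equivalent problem exists. By Lemmas 9 and 10, (14) holds. The states of different periods vary independently, so Lemma 9(2) makes $e_i/e_j$ constant on an open set of one-period states. Moving $q_i$ against a third quantity gives $\partial e_i/\partial q_i=0$ in (14).

In family (I), this forces every $A_i$, and hence every $G_i'$, to be constant. In (II) and (III), it forces $\beta$ to be constant, because $E_i\ne0$. Analyticity extends these conclusions to all of $P$.

Conversely, for the two stated forms, (14) reads $m_{it}=\mu_t+k_i'(q_{it})$, with $k_i$ strictly convex on $I_i$. In particular, all states are regular. The prosumers' first-order conditions and market clearing are exactly the KKT conditions of the strictly convex problem (15), with multiplier $\mu$. So every equilibrium outcome is its unique solution.

Finally, when prosumer $i$ raises $q_{it}$ against fixed bids, both $\mu_t$ and $k_i'(q_{it})$ increase. Its payment is therefore convex, and its first-order conditions are sufficient. If $P=\mathbb R$, every KKT pair is a state and hence an equilibrium. ∎

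## VII. Examples

### A. General games

Let $\Lambda$ be symmetric and positive definite with nonzero entries, and let $F_i=\exp((\Lambda x)_i)$ on $\mathbb R^n$. For $x\ne y$, some $i$ has $(x_i-y_i)(F_i(x)-F_i(y))>0$, which gives Assumption 2. Lemma 5 applies with $w_i=F_1/F_i$ and $\lambda=\log F_1$, so the game is transformable.

It is not a weighted potential game, since $M_{ij}/M_{ji}=F_i/F_j$ is not constant. Thus Theorem 4 fails for $T=1$. The example also shows that the criterion for weighted potentials in [16, Theorem 2.6] needs one symmetrizer common to all points.

Next, let $n\ge4$, $X=(0,1)^n$ and $F_i=2nx_i+\xi(x)$, where $\xi=\sum_jx_j+x_1x_2$. This game is monotone and satisfies (7). However, $\partial_1\xi/\partial_3\xi=1+x_2$ violates (10), so the game is not transformable. Some rank hypothesis is therefore needed in Theorem 7.

### B. Markets

For $n\ge6$ and no pivotal prosumer, Theorems 11 and 12 decide as follows whether an equivalent problem exists near regular states.

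| Bid curve | One period | Several periods |
|---|---|---|
| $b_i+a_i\mu$ [1], [2] | yes | yes |
| $c_i+b_i/\mu$ [3]–[6] | yes | no |
| $-b_i\mu$ [8] | yes | no |
| $c_i+b_ie^{-\beta\mu}$ | yes | yes |
| $(b_i-\mu)+\varepsilon(b_i-\mu)^3$, $\varepsilon>0$ | no | no |

The last row shows that a cubic term with an arbitrarily small coefficient destroys the transformation of [1]. Exponential bids are the only curves covered by Theorem 12 that both enforce a trading limit $c_i$ and keep an equivalent problem under intertemporal costs.

## VIII. Conclusion

Under Assumptions 1 and 2, transformable games with vector strategies are exactly the weighted potential games. For scalar games that satisfy the hypotheses of Theorem 7, transformability is decided by the pointwise condition (7). For analytic markets with at least six prosumers that satisfy Assumption 3, three bid families have an equivalent problem near regular states, and two forms survive intertemporal coupling.

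We have not classified smaller markets, markets with line constraints, or sparsely coupled games. For scalar games that are neither aggregative nor nowhere aggregative, our tests apply only locally, as described in Remark 2.

## References

[1] Z. Wang, F. Liu, Z. Ma, Y. Chen, M. Jia, W. Wei, and Q. Wu, "Distributed generalized Nash equilibrium seeking for energy sharing games," arXiv:1911.02862, 2019.

[2] Y. Chen, S. Mei, F. Zhou, S. H. Low, W. Wei, and F. Liu, "An energy sharing game with generalized demand bidding: Model and properties," arXiv:1904.07829, 2019.

[3] F. Kelly, "Charging and rate control for elastic traffic," *Eur. Trans. Telecommun.*, vol. 8, 1997.

[4] R. Johari and J. N. Tsitsiklis, "Efficiency loss in a network resource allocation game," *Math. Oper. Res.*, vol. 29, 2004.

[5] R. Johari and J. N. Tsitsiklis, "Parameterized supply function bidding: Equilibrium and efficiency," *Oper. Res.*, vol. 59, 2011.

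[6] Y. Xu, N. Li, and S. H. Low, "Demand response with capacity constrained supply function bidding," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[7] M. Ndrio, K. Alshehri, and S. Bose, "A scalar parameterized mechanism for two-sided markets," arXiv:2003.01206, 2020.

[8] N. Li, L. Chen, and M. A. Dahleh, "Demand response using linear supply function bidding," *IEEE Trans. Smart Grid*, vol. 6, 2015.

[9] R. Johari and J. N. Tsitsiklis, "Efficiency of scalar-parameterized mechanisms," *Oper. Res.*, vol. 57, 2009.

[10] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[11] S. Arefizadeh, A. Nedić, and G. Dasarathy, "On characterizations of potential and ordinal potential games," arXiv:2405.06253, 2024.

[12] M. Voorneveld, "Best-response potential games," *Econ. Lett.*, vol. 66, 2000.

[13] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

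[14] M. K. Jensen, "Aggregative games and best-reply potentials," *Econ. Theory*, vol. 43, 2010.

[15] C. Ewerhart, "Ordinal potentials in smooth games," *Econ. Theory*, vol. 70, 2020.

[16] M. H. Duong, T. H. Dang-Ha, Q. B. Tang, and H. M. Tran, "Generalized potential games," arXiv:1908.06266, 2019.

[17] T. Harks, M. Klimm, and R. H. Möhring, "Characterizing the existence of potential functions in weighted congestion games," *Theory Comput. Syst.*, vol. 49, 2011.

[18] R. Gopalakrishnan, J. R. Marden, and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," arXiv:1402.3610, 2014.

[19] V. Nocke and N. Schutz, "Oligopoly, complementarities, and transformed potentials," CRC TR 224 Discussion Paper 644, 2025.

[20] W. M. Gorman, "Community preference fields," *Econometrica*, vol. 21, 1953.

[21] Y. Chabrillac and J.-P. Crouzeix, "Continuity and differentiability properties of monotone real functions of several real variables," *Math. Program. Study*, vol. 30, 1987.

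[22] M. Drton, B. Sturmfels, and S. Sullivant, "Algebraic factor analysis: Tetrads, pentads and beyond," *Probab. Theory Relat. Fields*, vol. 138, 2007.

[23] J.-C. Rochet, "A necessary and sufficient condition for rationalizability in a quasi-linear context," *J. Math. Econ.*, vol. 16, 1987.

[24] J. V. Pereira and L. Pirio, "An invitation to web geometry," arXiv:1107.0595, 2011.

## Appendix A: Proof of Lemma 3

*Step 1: local integrability.* Fix $x^0\in U$ and put

$$\Phi_0(x)=\Phi(x)-\sum_i\Phi(x_i,x^0_{-i}).$$

This function also satisfies (3). For each $i$, the map $F_i(x_i^0,\cdot)$ is open. Choose $z^\pm\in U_{-i}$ with $F_i(x_i^0,z^-)<F_i(x^0)<F_i(x_i^0,z^+)$ componentwise.

On a small box $U^0\ni x^0$, all components of $F_i(y,z^+)-F_i(y',z)$ and of $F_i(y,z)-F_i(y',z^-)$ exceed some $c>0$. Shrink $U^0$ until its diameter is less than $c/K$. For $y\le y'$ in $U^0_i$, write $\Delta(z)=\Phi(y',z)-\Phi(y,z)$. Then (3) gives

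$$\Delta(z^-)\le\Delta(z)\le\Delta(z^+)\qquad(z\in U^0_{-i}).$$

With $N_i(y)=\Phi(y,z^+)-\Phi(y,z^-)$, it follows that

$$|\Phi_0(y',z)-\Phi_0(y,z)|=|\Delta(z)-\Delta(x^0_{-i})|\le N_i(y')-N_i(y).$$

Both $\sum_iN_i(x_i)$ and $\Phi_0+\sum_iN_i(x_i)$ are thus nondecreasing in every coordinate. Hence $\Phi_0$ is locally integrable on $U^0$.

*Step 2: mixed derivatives.* Fix $i$ and $v\ne0$, and write $z=x_{-i}$ and $f=\langle v,F_i\rangle$. As $t\downarrow0$, the functions

$$u_t(x)=\frac{\Phi_0(x_i+tv,z)-\Phi_0(x)}{t}$$

converge in distributions to the directional derivative $u$ of $\Phi_0$.

Let $Y$ be a smooth field with $Yx_i=0$ and $Yf>0$, and let $\varphi_s$ be its flow. On a compact set, $f\circ\varphi_s-f\ge c's$ for some $c'>0$ and all small $s>0$. Apply (3) with $y=x_i$ and $y'=x_i+tv$, taking the two profiles of the other players from $\varphi_s(x)$ and $x$, in that order. The left side of the premise is at least $c'st-O(t^2)$. Hence $u_t\circ\varphi_s>u_t$ on the compact set for small $t$.

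Letting $t\downarrow0$ gives $\varphi_s^*u\ge u$. Dividing the difference by $s$ and letting $s\downarrow0$ gives $Yu\ge0$.

Put $Y_0=\nabla_zf/\|\nabla_zf\|^2$ and $\rho_{i,v}=Y_0u\ge0$. Given $Y$ with $Yx_i=0$, the field $Z=Y-(Yf)Y_0$ satisfies $Zf=0$. So $(\pm Z+\varepsilon Y_0)u\ge0$ for all $\varepsilon>0$, and $Zu=0$. This proves

$$\mathrm d_zu=\rho_{i,v}\,\mathrm d_zf.\tag{A.1}$$

Let $H_{ij}=\partial^2\Phi_0/\partial x_i\partial x_j$. Then (A.1) reads $v^\top H_{ij}M_{ij}^{-1}=\rho_{i,v}v^\top$. Taking for $v$ the coordinate vectors and their pairwise sums shows that $H_{ij}M_{ij}^{-1}$ is scalar. Thus $\rho_{i,v}=\rho_i$ does not depend on $v$, and $H_{ij}=\rho_iM_{ij}$.

Applying $\mathrm d_z$ to (A.1) gives $\mathrm d_z\rho_i\wedge\mathrm d_zf=0$. Evaluating on $(Y,Y_0)$ gives $Y\rho_i=0$ whenever $Yx_i=0$ and $Yf=0$.

*Step 3: full support.* Suppose $\rho_i$ vanishes on a box. There, $\Phi_0$ is almost everywhere a function of $x_i$ plus a function of $z$. So the conclusion of (3) fails for almost all $(y,y',z,z')$ taken from that box.

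The premise of (3), however, holds on a nonempty open set of such quadruples. To see this, choose $z,z'$ with $v=F_i(y,z)-F_i(y,z')\ne0$, and take $y'=y+tv$ with small $t>0$. The premise then holds strictly. This contradiction shows that $\rho_i$ has full support.

*Step 4: the weights.* Since $H_{ij}=H_{ji}^\top$, we have $\rho_iM_{ij}=\rho_jM_{ji}^\top$. Put $\rho=\rho_1$. For $i\ne1$,

$$\rho_iI=\rho\,M_{1i}^\top M_{i1}^{-1}.$$

By full support, the smooth invertible matrix $M_{1i}^\top M_{i1}^{-1}$ equals $w_iI$ with $w_i>0$. This defines $w_i$ on all of $U$, independently of $x^0$. Finally, $\rho_i=w_i\rho$ gives (4)–(6). ∎

## Appendix B: Proof of Lemma 8

Symmetry of $B$ gives $\sum_i\omega_i=0$. We say that two subspaces *meet* if they share a nonzero vector.

*Step 1: no subspace $W$ of dimension at most two meets every $\Pi_i$.* Suppose $W$ contains nonzero vectors $p_i=\alpha_i\mathbf e_i+\gamma_iB_i$. Project onto five coordinates with a nonzero pentad. The five corresponding $p_i$ remain nonzero, so we may assume $n=5$.

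If all $\gamma_i\ne0$, then $B_{ij}=a_i^\top b_j$ for $i\ne j$, with $a_i,b_j\in\mathbb R^2$. With $Z_i=b_ia_i^\top$, the pentad equals

$$\sum_\pi\operatorname{sgn}(\pi)\operatorname{tr}(Z_{\pi_1}\cdots Z_{\pi_5}).$$

This is an alternating 5-linear form on the four-dimensional space of $2\times2$ matrices, so it vanishes.

Otherwise, say $\gamma_1=0$, so that $\mathbf e_1\in W$. No other $\gamma_i$ vanishes, because $\operatorname{span}(\mathbf e_1,\mathbf e_i)$ meets no $\Pi_j$ with $j\ne1,i$. Modulo $\mathbf e_1$, the vectors $p_2,\dots,p_5$ are proportional. Hence $B_{ij}=a_ib_j$ for distinct $i,j\ge2$, with scalars $a_i,b_j$. Exchanging $j$ and $k$ in a term $B_{1i}B_{ij}B_{jk}B_{kl}B_{l1}$ keeps its value and reverses its sign in the pentad, which again vanishes.

Both cases contradict nondegeneracy.

*Step 2: assertion 1).* The condition $\eta\wedge\omega_i=0$ says that $\eta$ vanishes in $\Lambda^2(V/\Pi_i)$. Thus $\eta=\mathbf e_i\wedge a+B_i\wedge b$ for some $a,b\in V$, and $\eta$ has rank at most four.

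If the rank is four, the four-dimensional support of $\eta$ contains every $\mathbf e_i$, which is impossible for $n\ge5$. If the rank is two, the support is a plane that meets every $\Pi_i$, contrary to Step 1. So $\eta=0$.

*Step 3: assertion 2) for $n=5$.* Consider the map

$$\bigoplus_iV/\Pi_i\to\Lambda^3V,\qquad(\theta_i)_i\mapsto\sum_i\theta_i\wedge\omega_i ,$$

between spaces of dimensions 15 and 10. A bivector that annihilates its image under the pairing $\Lambda^2V\times\Lambda^3V\to\Lambda^5V$ is zero by Step 2. So the map is onto, and its kernel has dimension five.

The diagonal image of $V$ lies in this kernel. It also has dimension five, since $\bigcap_i\Pi_i=0$ by Step 1. The two spaces therefore coincide, which is the assertion.

*Step 4: reduction for $n\ge6$.* We use induction on $n$. Number the indices so that the first five have a nonzero pentad. Put $\ell=\mathbf e_n+\varepsilon B_n$. In $V/\mathbb R\ell$, the form $\omega_n$ vanishes. The other $\Pi_i$ and $\omega_i$ become those of the symmetric matrix

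$$B'_{ij}=B_{ij}-\varepsilon B_{in}B_{nj}\qquad(i,j<n).$$

We claim that $B'$ is nondegenerate for all small $\varepsilon\ne0$. The off-diagonal entries and the pentad remain nonzero by continuity.

For the rank condition, split $\{1,\dots,n-1\}$ into sets $\mathcal A$ and $\mathcal B$ of size at least two. The corresponding block of $B'$ is $N-\varepsilon uv^\top$, where $N=B_{\mathcal A\mathcal B}$, $u=B_{\mathcal An}$ and $v^\top=B_{n\mathcal B}$. Its $2\times2$ minors are affine in $\varepsilon$. If they all vanish for two values of $\varepsilon$, they vanish identically. Then $N=ab^\top$, with $a$ parallel to $u$ or $b$ parallel to $v$. So $B_{\mathcal A,\mathcal B\cup\{n\}}$ or $B_{\mathcal A\cup\{n\},\mathcal B}$ has rank one, a contradiction. This proves the claim.

*Step 5: gluing.* Take two such values of $\varepsilon$. The resulting vectors $\ell,\ell'$ form a basis of $\Pi_n$. By induction, there are $\theta,\theta'\in V$ and scalars $a_i,a_i'$ with

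$$\theta_i\equiv\theta+a_i\ell\equiv\theta'+a_i'\ell'\pmod{\Pi_i}\qquad(i<n).$$

Put $\delta=\theta-\theta'$, so that $\delta+a_i\ell-a_i'\ell'\in\Pi_i$. If $\delta\notin\Pi_n$, the plane $(\Pi_n+\mathbb R\delta)/\mathbb R\ell$ meets all the planes of $B'$, contrary to Step 1. Hence $\delta\in\Pi_n$.

The rank condition for $\mathcal A=\{i,n\}$ gives $\Pi_i\cap\Pi_n=0$. Therefore $\delta+a_i\ell-a_i'\ell'=0$, and $a_i=a$ does not depend on $i$. The vector $\bar\theta=\theta+a\ell$ thus satisfies $\bar\theta-\theta_i\in\Pi_i$ for $i<n$.

Finally, $\sum_i(\theta_i-\bar\theta)\wedge\omega_i=0$ reduces to $(\theta_n-\bar\theta)\wedge\omega_n=0$. So $\bar\theta-\theta_n\in\Pi_n$ as well. ∎
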